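# The Sample Complexity of ODE-based Learning to Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Yin, and Wen learn the coefficients of the inertial system with Hessian-driven damping (ISHD) by minimizing its expected stopping time under convergence and stability constraints. We determine how many training problems this requires, in the worst case over distributions of smooth convex functions of at least two variables. Consider a zero initial state, a long horizon of $H$ steps, and a relative gradient tolerance $\varepsilon\in[e^{-H/2},H^{-66}]$, and allow the learner the tolerance $2\varepsilon$. Competing with the best feasible coefficients to constant accuracy takes $e^{\Theta(H)}$ training problems when the stopping time is measured on the ODE. It takes $\Theta(H^2)$ when the stopping time is measured on the explicit Euler scheme. Both lower bounds come from a finer law. Learning a Hessian damping coefficient with $d$ spline pieces takes $\Theta(dA)$ problems, where the explicit quantity $A\le H$ is, under strong Hessian damping, the speed-up over gradient flow. This law holds when $\varepsilon\le H^{-66}$, $d$ exceeds a constant, $A$ dominates $\log(Hd/\varepsilon)$, and, for the Euler scheme, $d\le H$. The lower bounds apply to every learner whose output satisfies the stability constraint. They are proved by embedding a horseshoe in the dynamics on a strongly convex function of two variables.

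## 1 Introduction

Differential equations have been a standard tool for designing accelerated methods since Su, Boyd, and Candès [15] identified the continuous-time limit of Nesterov's method. A flexible model is the inertial system with Hessian-driven damping (ISHD) [2]:

$$\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\beta(t)\nabla^2f(x(t))\dot x(t)+\gamma(t)\nabla f(x(t))=0.\tag{1}$$

Xie, Yin, and Wen [17] ask whether an explicit discretization can inherit the convergence of (1), and which coefficients are best for a given family of problems. They approach the second question by learning to optimize (L2O). They minimize the expected time at which the trajectory first reaches a small gradient, subject to a convergence condition and a stability condition. The learned coefficients are then used in the explicit Euler scheme.

The distribution of problems is available only through samples. The consistency of finite-sample approximations is mentioned in [17, sec. 5], without a rate. This leaves a third question:

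> **(P3)** *How many training problems are needed to learn good coefficients of the ODE (1)?*

One might expect few to suffice, because the objectives are convex and the constraints supply a decreasing Lyapunov function. We show that the worst-case answer is exponential in the horizon. A decreasing energy leaves room for chaotic motion, and this motion can make the stopping time depend on exponentially fine features of the coefficients.

### 1.1 Related works

#### 1.1.1 Sensitivity of inertial methods

Hessian-driven damping corresponds to the gradient correction in accelerated methods [2, 13]. Attia and Koren [1] prove that Nesterov's method can separate two nearby trajectories exponentially on a smooth convex function. Their mechanism, alternating flat and curved regions, also drives the expansion in our construction. A statistical lower bound needs more than two separating trajectories. A fixed collection of functions must realize every pattern of outcomes as the coefficients vary. We obtain this from a horseshoe [14] and a topological argument in the spirit of covering relations [18].

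#### 1.1.2 Sample complexity of learning to optimize

Gupta and Roughgarden [5] bound the number of instances needed to learn a step size; see also [6]. For piecewise polynomial objectives and $H$ iterations, Sharma [11] obtains pseudo-dimension bounds of $\tilde O(H)$ for a step size and a momentum parameter, and $\tilde O(H^2)$ for a step size schedule. Other generalization bounds use the stability of unrolled methods on quadratics [4] or PAC-Bayes arguments [10].

Lower bounds typically use bit extraction [3, 9]. The closest result we know is due to Sharma [12, Theorem L.2]: gradient descent schedules of length $H$ fat-shatter $\Omega(H^2)$ piecewise objectives in two variables. One variable serves there as a stage counter, and we use a clock variable in the same way. That setting does not require convexity or stable steps. Our objectives are smooth and strongly convex, and our lower bound also covers learners whose output leaves the benchmark family. We know of no earlier sample complexity bound for the continuous-time problem of [17].

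### 1.2 Our contributions

All results use a zero initial state and allow the learner twice the tolerance $\varepsilon$. The lower bounds need dimension at least two and $\varepsilon\le H^{-66}$.

- For large $H$ and $\varepsilon\ge e^{-H/2}$, learning over the feasible coefficients of [17] needs $e^{\Theta(H)}$ problems with the ODE stopping time and $\Theta(H^2)$ with the Euler stopping time.
- For spline families with $d$ pieces, the sample complexity is $\Theta(dA)$ in the ranges of Corollary 2. The quantity $A$ is defined in (6). Under strong Hessian damping, each parameter thus costs a number of samples proportional to the speed-up gained from inertia.
- Below the sample threshold, the expected stopping time of the learned coefficients can exceed the optimum by any factor $M$, provided that $\varepsilon\le(MH)^{-66}$ and $A$ dominates $\log(MHd)$.

### 1.3 Organization

We state the results in sec. 2 and construct the hard problems in sec. 3. The proofs of the theorems are in sec. 4, and sec. 5 discusses limitations.

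## 2 The number of problems needed to learn the coefficients

### 2.1 Preliminaries

We rescale so that the step size, the smoothness constant, and the bound on the distance to a minimizer all equal one. Let $\mathcal F_n$ be the set of convex $C^2$ functions on $\mathbb R^n$ with $\nabla^2f\preceq I$ and a minimizer of norm at most one. With $b=\gamma-\dot\beta-\alpha\beta/t$, the first-order form of (1) used in [17] is

$$\dot x=v-\beta(t)\nabla f(x),\qquad \dot v=-\frac{\alpha}{t}v-b(t)\nabla f(x).\tag{2}$$

We write $\Xi=(\alpha,\beta,b)$ and always start from $x(t_0)=v(t_0)=0$. Fix $\alpha_0>3$ and an integer $t_0\ge4\alpha_0$. Constants $c,C>0$, including those in $\Theta(\cdot)$, depend only on $\alpha_0$ and $t_0$.

We treat two models together. In the *ODE model*, $x(t)$ solves (2) and every $t\ge t_0$ is called a *node*. In the *Euler model*, the nodes are the integers $t\ge t_0$, and the right side of (2) is evaluated at the last node. The values at the nodes are then the iterates of the algorithm EIGAC of [17]. In both models the stopping time is

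$$T_\varepsilon(\Xi,f)=\inf\{t:\ t\text{ is a node},\ \|\nabla f(x(t))\|\le\varepsilon\}.$$

With the global smoothness constant as curvature estimator, the stability condition [17, (17)–(18)] reads

$$b\ge0,\qquad b+\alpha\beta/t\le\beta,\qquad 0<\beta\le\sqrt b+\sqrt{b+\alpha\beta/t}.\tag{3}$$

The convergence condition [17, (4)], with its two free parameters set to $1$ and $\alpha-1$, reads

$$\delta(t):=t^2b+(\alpha-1)t\beta>0,\qquad t\dot\delta\le(\alpha-1)\delta.\tag{4}$$

We call $\Xi$ *feasible* if it satisfies (3) and the convergence condition, for some choice of those parameters, at all $t\ge t_0$. We call $\Xi$ *admissible* if $\beta,b$ are continuous and

$$0\le\alpha\le t_0,\qquad 0\le\beta\le4,\qquad 0\le b\le4.\tag{5}$$

Let $\mathcal A$ be the admissible set. Condition (3) gives $\alpha\le t_0$, $b\le\beta$ and $\beta\le2\sqrt\beta$, so it implies (5).

Fix an integer horizon $H>t_0$. We use the *time loss* $\ell(T)=\min\{T,H\}/H$ and the *miss loss* $\ell(T)=\mathbf 1\{T>H\}$.

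**Definition 1 (Sample complexity).** A learner is a possibly randomized map from $m$ functions to $\hat\Xi\in\mathcal A$. For $\mathcal G\subset\mathcal A$, let $m(\mathcal G,\eta)$ be the least $m$ for which some learner, given $m$ independent samples from any distribution on $\mathcal F_n$, satisfies

$$\mathbb E\,\ell(T_{2\varepsilon}(\hat\Xi,f))\le\inf_{\Xi\in\mathcal G}\mathbb E\,\ell(T_\varepsilon(\Xi,f))+\eta .$$

Here $f$ is a fresh sample.

The learner sees each training function completely and has unlimited computing power. The doubled tolerance only strengthens the lower bounds, since it excludes examples in which the gradient norm merely grazes the threshold.

**Definition 2 (Benchmark families).** Let $0<b_0\le\beta_0\le1$. The family $\mathcal B$ consists of all $(\alpha_0,\beta,b_0)$ with $\beta\in C^2$ and

$$|\beta-\beta_0|\le\frac{\beta_0}4,\qquad|\dot\beta|\le\frac{\alpha_0-3}{\alpha_0-1}\,b_0 .$$

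The subfamily $\mathcal B_d$ requires $\beta$ to be a cubic spline on $[t_0,H]$ with knots in $(H/d)\mathbb Z$. We set

$$A=H\min\{\sqrt{b_0},\ b_0/\beta_0\}.\tag{6}$$

**Proposition 1.** *Every member of $\mathcal B$ is admissible and satisfies (4). If $\beta_0=1$ and $b_0=1/2$, every member is feasible and $A=H/2$.*

*Proof.* Admissibility is immediate. The bound on $\dot\beta$ gives

$$\dot\delta=2b_0t+(\alpha_0-1)(\beta+t\dot\beta)\le(\alpha_0-1)(b_0t+\beta)\le(\alpha_0-1)\delta/t.$$

In the special case, $3/4\le\beta\le5/4$. Hence $b_0+\alpha_0\beta/t\le1/2+\beta/4\le\beta$ and $\beta\le2\sqrt{b_0}$. ∎

**Remark 1.** Under (4), the ODE has the rate $O(1/\delta(t))$ [2, 17], and on $\mathcal B$ the function $\delta(t)$ is of order $\beta_0t+b_0t^2$. The gradient flow $\dot x=-\beta_0\nabla f(x)$ has the rate $O(1/(\beta_0t))$. Under strong Hessian damping, meaning $b_0\le\beta_0^2$, the ratio of these bounds at time $H$ is of order $1+A$.

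### 2.2 A lower bound for every learner

**Theorem 1 (Hard pairs).** *There are constants $c,C_*,d_0$ such that the following holds in either model. Suppose that*

$$M\ge1,\qquad d\ge d_0,\qquad A\ge C_*\log(MHd),\qquad 0<\varepsilon\le(MH)^{-66},$$

*and, in the Euler model, that $d\le H$. Then there are $D\ge c\,dA$ pairs of $(MH)^{-39}$-strongly convex functions $f_j^0,f_j^1\in\mathcal F_2$ with two properties.*

1. *For every $y\in\{0,1\}^D$, some $\Xi\in\mathcal B_d$ satisfies $T_\varepsilon(\Xi,f_j^{y_j})\le H/8$ for all $j$.*
2. *For every $\Xi\in\mathcal A$ and every $j$, at least one of $T_{2\varepsilon}(\Xi,f_j^0)$ and $T_{2\varepsilon}(\Xi,f_j^1)$ exceeds $MH$.*

**Corollary 1.** *Under these assumptions, consider a learner with at most $D/2$ samples. There is a distribution on $\mathcal F_2$ for which some $\Xi\in\mathcal B_d$ has $T_\varepsilon\le H/8$ surely, while $T_{2\varepsilon}(\hat\Xi,f)>MH$ with probability at least $1/4$.*

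**Remark 2.** Property 2 holds for all admissible outputs, however they are parameterized or trained. A local curvature estimator in the stability condition does not help in dimension three. Adding $x_3^2/2$ to each hard function leaves the stopping times unchanged and makes $\|\nabla^2f\|\equiv1$, so every valid estimator enforces (3).

### 2.3 Matching upper bounds

**Theorem 2 (Upper bounds).** *Let $\varepsilon,\eta\in(0,1)$ and $\bar A=A+\log(H/\varepsilon)$. For either loss and every dimension, $\eta^2m(\mathcal G,\eta)$ is at most $C$ times the following entry.*

| $\mathcal G$ | ODE model | Euler model |
|---|---|---|
| $\mathcal B_d$ | $d\bar A$ | $d\bar A$ |
| $\mathcal B$ | $e^{C\bar A}$ | $H\bar A$ |
| $\mathcal A$ | $e^{CH}/\varepsilon$ | $H(H+\log(1/\varepsilon))$ |

**Corollary 2 (Sample complexity).** *Suppose that $n\ge2$, $A\ge C\log H$ and $e^{-A}\le\varepsilon\le H^{-66}$. For either loss, $m(\mathcal G,1/10)$ is as follows.*

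| $\mathcal G$ | ODE model | Euler model |
|---|---|---|
| $\mathcal B_d$ | $\Theta(dA)$ for $d_0\le d\le e^{cA}$ | $\Theta(dA)$ for $d_0\le d\le H$ |
| $\mathcal B$ | $e^{\Theta(A)}$ | $\Theta(HA)$ |
| feasible set (take $A=H/2$) | $e^{\Theta(H)}$ | $\Theta(H^2)$ |

*For the miss loss, the same table describes $\eta^2m(\mathcal G,\eta)$ for every $\eta\le1/10$.*

**Remark 3.** When $A=O(\log H)$, Theorem 2 needs only logarithmically many problems per parameter. The linear cost in Corollary 2 is therefore due to inertia. The exponential gap between the models comes from values of $\beta$ between the integers, which the Euler scheme for (2) never reads.

## 3 Constructing the hard problems

Each objective has two variables. The *clock* $z$ slides down a steep slope. The *memory* $q$ feels a convex potential that depends slowly on $z$, and hence on time. A short force first copies one parameter of $\beta$ into $q$. A horseshoe then exposes the successive digits of that parameter. At a chosen moment the slope ends, and the gradient becomes small only if the exposed digit has a prescribed value.

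### 3.1 A convex potential that generates a horseshoe

Let $I_y=[4y-1,4y+1]$ for $y\in\{0,1\}$. Fix a smooth function $P$ with $|P'|\le1$, $P(q)=q$ on $I_0$, and $P(q)=4-q$ on $I_1$. For pairs, $|\cdot|$ denotes the maximum norm.

**Lemma 1 (Horseshoe).** *There are $\delta_0,\delta_1\in(0,1)$ and a smooth function $V(q,s)$, vanishing for $s\notin(\delta_0,4-\delta_0)$, such that*

$$0\le V_{qq}\le C,\qquad |V_q|+|V_{qs}|\le C\min\{1,|q|\},\qquad |V|+|V_s|+|V_{ss}|\le C|q|,\tag{7}$$

*and the following holds. Let $u=(q,p)$ be Lipschitz on $[0,4]$, with $q(0)\in I_0\cup I_1$, $|p(0)|\le1/4$, and*

$$|q'-p|+|p'+V_q(q,s)|\le\delta_1\max_{[0,s]}|u|\quad\text{for almost every }s.\tag{8}$$

- *(a) If $q(4)\in[-1,5]$, then $|p(4)|\le1/4$.*
- *(b) If $P(q(0))=1$, then $q(4)>5$. If $P(q(0))=-1$, then $q(4)<-1$.*
- *(c) If $q(0)\in I_0\setminus\{0\}$ and $|p(0)|\le|q(0)|/4$, then $q(4)/q(0)\ge30$ and $|p(4)|\le|q(4)|/4$.*

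*Proof.* Apply kicks $p\mapsto p-g_l(q)$ at the times $l=0,\dots,4$, with free motion in between, where

$$g_0=q-P(q),\qquad g_1=42q,\qquad g_2=g_3=2q,\qquad g_4=q.$$

Each $g_l$ is nondecreasing and vanishes at zero. Put $a=p+P(q)$. The states just before the last four kicks are

$$(a,\,a-q),\quad(-q-40a,\,-q-41a),\quad(-a,\,q+39a),\quad(q+40a,\,q+41a).$$

The final state is therefore $\Phi(q,p)=(q+40a,\,a)$. For the initial states in the lemma, all positions lie in $[-100,100]$.

Let $\operatorname{sat}$ be smooth and bounded, with $0\le\operatorname{sat}'\le1$, and equal to the identity on $[-100,100]$. Set

$$V(q,s)=\sum_{l=0}^4\omega_l(s)\int_0^qg_l(\operatorname{sat}(\xi))\,d\xi,$$

where $\omega_l\ge0$ is smooth, has integral one, and is supported in $[l-2\delta_0,l+2\delta_0]\cap[\delta_0,4-\delta_0]$. For fixed $\delta_0$, (7) holds.

Consider exact solutions of $q'=p$, $p'=-V_q$. Grönwall's inequality gives $|u(s)|\le C|u(0)|$ with $C$ independent of $\delta_0$. Thus $q$ changes by $O(\delta_0|u(0)|)$ during each pulse, and $|u(4)-\Phi(u(0))|=O(\delta_0|u(0)|)$. Fix $\delta_0$ small. A second application of Grönwall's inequality gives $\delta_1$ such that (8) implies

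$$|u(4)-\Phi(u(0))|\le10^{-3}|u(0)|\le0.005.$$

In case (a), $40|a|\le6.005$, so $|p(4)|<1/4$. In case (b), $40a\ge30$ or $40a\le-30$, respectively. In case (c), $a/q(0)\in[3/4,5/4]$ and the error is at most $10^{-3}|q(0)|$. The three claims follow. ∎

### 3.2 Rescaling and the reference clock

Assume the hypotheses of Theorem 1. For a large constant $K\ge t_0$, set

$$N=MH,\quad G=N^{24},\quad \tau=\lceil KH/A\rceil,\quad \mu=\frac1{b_0\tau^2},\quad S=\frac H{8\tau},\quad \varrho=\frac{4N^3\varepsilon}{\mu}.$$

The constants in the estimates below do not depend on $K$, $d_0$ or $C_*$. We choose these three large, in this order. Since $N\ge8S$ and $S\ge A/(16K)$, we may take $N$, $S$ and $S/\log(Nd)$ as large as needed. From (6),

$$K\le\tau\le H,\qquad N^{-2}\le\mu\le K^{-2},\qquad B_0:=\beta_0/(b_0\tau)\le1/K.$$

Our objectives have the form $f(x)=\mu\varrho^2F(x/\varrho)$. The tolerances $\varepsilon$ and $2\varepsilon$ for $f$ become $N^{-3}/4$ and $N^{-3}/2$ for $F$. For $\Xi\in\mathcal B$, in the time $s=t/\tau$, each coordinate $\xi$ of $x/\varrho$ and its rescaled velocity $\upsilon$ obey

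$$\xi'=\upsilon+B(s)g,\qquad \upsilon'=-\frac{\alpha_0}s\upsilon+g,\qquad B(s)=\frac{\beta(\tau s)}{b_0\tau}.\tag{9}$$

The *force* $g$ is the corresponding coordinate of $-\nabla F$. The state is zero at $s_0=t_0/\tau\le1$.

In the Euler model the nodes now have spacing $1/\tau$. **Right sides of equations of the form (9), and integrands of time integrals, are always evaluated at the last node.** The friction multiplies the velocity by a number in $[0,1]$ at each Euler step.

Let $\bar\zeta$ solve (9) with $B=B_0$ and force $\bar g=1+N^{-27}-N^{-36}\bar\zeta$. As long as $\bar g\in[1/2,2]$ and $s\le S$, the velocity lies in $[0,2S]$ and $0\le\bar\zeta\le4S^2$. Hence $\bar g\in[1/2,2]$ up to time $S$, and $\bar\zeta$ is increasing. After time $S/16$ the friction coefficient is at most $C/S$, so $cS\le\bar\zeta'\le CS$ on $[S/8,S]$.

There is consequently a smooth function $\sigma:\mathbb R\to\mathbb R$ with

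$$\sigma(\bar\zeta(s))=s\ \text{ at all nodes }s\in[S/5,9S/10],\qquad0\le\sigma'\le C/S,\qquad|\sigma''|\le CN.\tag{10}$$

In the ODE model, invert $\bar\zeta$ and cut off the derivative of the inverse outside the required range. In the Euler model, join consecutive prescribed values by a rescaled smooth step. Each step has height $1/\tau$ and width at least $cS/\tau$.

### 3.3 The parameters

In the time $s$, the knots have spacing $8S/d$. Put $r=128S/d$. Let $J_1,\dots,J_W$ be the intervals $[jr,(j+1)r]$, $j\in\mathbb Z$, contained in $[S/4,S/2]$. Then $W\ge cd$. Choose a node $s_{i,0}\in[\max J_i+1,\max J_i+2]$ and put $s_{i,k}=s_{i,0}+4k$. These times are nodes. Let $k_i$ be the last $k$ with $s_{i,k}\le7S/8$.

Each $J_i$ carries four cubic B-splines with non-overlapping supports. For a linear combination $\psi$ of them, let $(\bar q,\bar p)$ solve (9) with $B=B_0$ and force $\psi-N^{-6}\bar q$. The three conditions

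$$\bar q(s_{i,0})=0,\qquad\bar p(s_{i,0})=0,\qquad\int\psi\,\bar g=0\tag{11}$$

are linear in $\psi$. Choose a solution $\psi_i$ whose largest coefficient has modulus one. Then

$$|\psi_i|\le1,\qquad|\psi_i'|\le C/r,\qquad|\psi_i''|\le C/r^2,\qquad cr\le\int\psi_i^2\le\int|\psi_i|\le2r.\tag{12}$$

For the lower bound, a cubic B-spline is at least $1/6$ on its two middle knot intervals. In the Euler model, $d\le H$ ensures that each knot interval is at least one step long.

Set $\kappa=N^{-30}\min\{1,r\}$ and $\lambda=\kappa\min\{1,r\}^2$. For $\theta\in[-1,1]^W$, define $\Xi_\theta=(\alpha_0,\beta,b_0)$ by

$$B=B_0+\kappa\sum_{i=1}^W\theta_i\psi_i.$$

Then $|\beta-\beta_0|\le\beta_0H\kappa$ and $|\dot\beta|\le Cb_0\kappa/r$. Thus $\Xi_\theta\in\mathcal B_d$ and $0\le B\le2/K$.

### 3.4 The objectives

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Define

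$$U_{i,k}(q,s)=-\lambda\psi_i(s)q+\sum_{l=0}^{k-1}V(q,s-s_{i,l}),\qquad E_{i,k}(q,z)=\chi(q/N^8)\,U_{i,k}(q,\sigma(z/G)),$$

and $R(q,z)=\frac12N^{-6}q^2+\frac12N^{-36}z^2$. We first study the auxiliary objectives

$$F_i=-(G+N^{-3})z+E_{i,k_i}+R .$$

Call $(i,k)$ a *readout* if $5S/8\le s_{i,k}\le7S/8$. There are $D\ge c\,dS$ readouts, which is of the order required by Theorem 1. Each readout gives one pair of functions.

Let $\Psi$ be smooth and convex, with $\Psi'=-1$ on $(-\infty,0]$ and $\Psi'=0$ on $[1,\infty)$. For a readout $(i,k)$, put $\zeta_1=\bar\zeta(s_{i,k})+1$. Continue the reference clock from time $s_{i,k}$ with the force $-\Psi'(\hat\zeta-\zeta_1)\ge0$, and call the result $\hat\zeta$. Its speed stays above $cS$ for one unit of time. So there is a node $s^*\le s_{i,k}+C/S+1/K$ with $\hat\zeta(s^*)\ge\zeta_1+2$. Put $z^*=G\hat\zeta(s^*)$.

Let $\phi$ be the convolution of $\max\{0,|(q,z)|-3/2\}$ with a smooth probability density supported in $\{|\cdot|\le1/8\}$. It is convex, has bounded Hessian, and satisfies $\|\nabla\phi\|\le1$. Moreover,

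$$\nabla\phi=0\ \text{ if }|(q,z)|\le\tfrac54,\qquad\|\nabla\phi\|\ge\tfrac1{\sqrt2}\ \text{ if }|(q,z)|\ge\tfrac74,\qquad\nabla\phi=(0,-1)\ \text{ if }z\le-|q|-2.\tag{13}$$

In the middle case, the gradient is a convex combination of two orthogonal unit vectors. The hard pair is

$$F_{i,k}^y=G^2\Psi(z/G-\zeta_1)+E_{i,k}+R+N^{-3}\phi(q-4y,\,z-z^*),\qquad y\in\{0,1\}.\tag{14}$$

None of these functions depends on $\theta$.

## 4 Theoretical analysis

### 4.1 Proof of Theorem 1: Convexity and basic estimates

**Lemma 2.** *The functions $\mu\varrho^2F_{i,k}^y(\cdot/\varrho)$ belong to $\mathcal F_2$ and are $N^{-39}$-strongly convex. For every admissible $\Xi$ and $t\le N$, the trajectories on $F_i$ and $F_{i,k}^y$ satisfy*

$$|q|\le CN^2,\qquad|z|\le CN^2G,\qquad\|\nabla R\|\le CN^{-4}.\tag{15}$$

*In particular, the cutoff $\chi$ equals one along them.*

*Proof.* By (7), (10) and (12), $E=E_{i,k}$ satisfies

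$$|E_q|\le C,\quad|E_z|\le CN^{-16},\quad-CN^{-8}\le E_{qq}\le C,\quad|E_{qz}|\le CN^{-24},\quad|E_{zz}|\le CN^{-39}.\tag{16}$$

The diagonal entries of $\nabla^2(E+R)-\frac12N^{-36}I$ are at least $N^{-6}/2$ and $N^{-36}/4$. Their product exceeds the square of the off-diagonal entry. The other terms of (14) are convex with bounded Hessians, so

$$\tfrac12N^{-36}I\preceq\nabla^2F^y_{i,k}\preceq CI.$$

Since $N^{-2}\le\mu\le K^{-2}$, the claimed curvature bounds follow. Also $\|\nabla F_{i,k}^y(0)\|\le2G$. The minimizer of the scaled function therefore has norm at most $4N^{60}\varrho\le16N^{65}\varepsilon\le1$.

By (2) and (5), a force of size at most one moves $x/\varrho$ by at most

$$4\mu(N+N^2)\le N^2\tag{17}$$

up to time $t=N$. The forces on $q$ and $z$ are bounded by $C+N^{-6}|q|$ and $2G+N^{-36}|z|$. Inserting these in (17) and absorbing the small terms gives (15). ∎

**Lemma 3 (Linear response).** *Let $0\le B\le1$ and $0\le\nu\le N^{-6}$. Suppose that*

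$$\xi'=\upsilon+B(e-\nu\xi)+e_0,\qquad\upsilon'=-\frac{\alpha_0}s\upsilon+e-\nu\xi,$$

*and that $\xi,\upsilon$ vanish up to time $s_1$. Then, on $[s_1,s_2]\subset[s_0,S]$,*

$$\Big|\xi(s)-\int_{s_1}^se_0\Big|+|\upsilon(s)|\le N^{-3}\max_{s'\le s_2}\Big|\int_{s_1}^{s'}e_0\Big|+2(2+s_2-s_1)\int_{s_1}^{s_2}|e|.$$

*Proof.* Friction does not increase $|\upsilon|$, so $|\upsilon|\le\int|e-\nu\xi|$. The left side is thus at most

$$(2+s_2-s_1)\int|e-\nu\xi|\le(2+s_2-s_1)\int|e|+N^{-4}\max|\xi|.$$

Bound $|\xi|$ by $|\xi-\int e_0|+|\int e_0|$ and absorb the first term. ∎

Run $\Xi_\theta$ on $F_i$. Write $\zeta=z/G$, let $p$ be the velocity of $q$ in (9), and let $(q_{i,k},p_{i,k})$ be the memory state at $s_{i,k}$. This state is continuous in $\theta$.

**Lemma 4 (Clock accuracy and copying).** *Up to time $S$, the position and velocity of $\zeta$ differ from those of $\bar\zeta$ by at most $CN^{-29}$. Moreover, $|(q_{i,0},p_{i,0})|<1/4$ for every $\theta$. If $\theta_i=\pm1$, then*

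$$\theta_i\,q_{i,0}\ge c(Nd)^{-60},\qquad|p_{i,0}|\le|q_{i,0}|/4.\tag{18}$$

*Proof.* Apply Lemma 3 to $\xi=\zeta-\bar\zeta$, with $\nu=N^{-36}$, $e_0=(B-B_0)\bar g$ and $e=-E_z/G$. By the last condition in (11), each completed window contributes zero to $\int e_0$. Hence $|\int_{s_0}^se_0|\le4\kappa r$, and

$$|\xi|+|\upsilon|\le C\kappa r+CN^2\max|e|.\tag{19}$$

Since $\kappa r\le N^{-29}$ and $|e|\le CN^{-40}$, the first claim follows.

By this claim and (10), no term $V$ acts before time $s_{i,0}$. Up to that time, (15) gives the better estimate $|e|\le C\lambda N^2/(rG^2)\le C\kappa rN^{-46}$. Now (19) and (10) yield

$$|\sigma(\zeta(s))-s|\le C\kappa r/S\quad\text{at nodes }s\in[S/5,s_{i,0}].\tag{20}$$

At earlier nodes $\sigma(\zeta(s))<S/4$, so the memory has not moved.

Next apply Lemma 3 to $(\xi,\upsilon)=(q/\lambda-\bar q,\ p/\lambda-\bar p)$ on $[\min J_i-1,\,s_{i,0}]$, an interval of length at most $r+3$. Here

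$$\nu=N^{-6},\qquad e=\psi_i(\sigma(\zeta))-\psi_i(s),\qquad e_0=(B-B_0)(\psi_i-N^{-6}\bar q).$$

By (12) and (20), $|e|\le C\kappa/S$, and $e$ is nonzero for a time at most $Cr$. Thus $\int|e|\le C\kappa r/S$. Lemma 3 also gives $|\bar q|\le Cr(1+r)$ on this interval, so the term containing $\bar q$ contributes at most $C\kappa rN^{-4}$ to $\int e_0$. Finally, $(B-B_0)\psi_i=\kappa\theta_i\psi_i^2$. Using the first two conditions in (11), we obtain

$$\Big|\frac{q_{i,0}}\lambda-\kappa\theta_i\int\psi_i^2\Big|+\Big|\frac{p_{i,0}}\lambda\Big|\le C\kappa r\Big(N^{-3}+\frac1S+\frac1d\Big).$$

For large $d$ and $S$, the right side is less than $\frac15\kappa\int\psi_i^2$. The remaining claims follow from (12) and $(Nd)^{-60}\le\lambda\kappa r\le N^{-59}$. ∎

The error in the last display is small relative to the signal, however narrow the window is. This allows $d$ to be exponentially large while the tolerance remains polynomial in $N$.

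### 4.2 Proof of Theorem 1: Realizing every pattern

We use the Poincaré–Miranda theorem [8]. It states that continuous functions $Z_1,\dots,Z_W$ on $[-1,1]^W$ have a common zero if $\pm Z_i\ge0$ on the face $\theta_i=\pm1$ for every $i$.

**Lemma 5 (Steering).** *Prescribe $y_{i,k}\in\{0,1\}$ at all readouts, and put $y_{i,k}=0$ at the earlier indices. There is a single $\theta$ such that $q_{i,k}\in I_{y_{i,k}}$ and $|p_{i,k}|\le1/4$ for all $i$ and $0\le k\le k_i$.*

*Proof.* Consider a block $[s_{i,k},s_{i,k+1}]$ with $k<k_i$. By Lemma 4, the force on $q$ there is

$$-V_q(q,\sigma(\zeta)-s_{i,k})-N^{-6}q.$$

We have $B\le2/K$ and $\alpha_0/s\le C/S$. The clock reading at the last node differs from $s$ by at most $1/K+CN^{-29}$. By (7), evaluating $u=(q,p)$ at the last node changes it by at most $(C/K)\max|u|$. The left side of (8) is therefore at most $C(1/K+1/S)\max|u|$, with the maximum taken over the elapsed part of the block. Hence (8) holds on every block.

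Fix $i$ and suppress it from the states and symbols. If some $q_k$ lies outside $I_{y_k}$, let $k$ be the first such index and define the *exit sign*

$$\operatorname{sign}(q_k-4y_k)\,(-1)^{y_0+\dots+y_{k-1}}.$$

Let $O_i^\pm$ be the set of $\theta$ with exit sign $\pm1$. By Lemma 4, $k\ge1$. By Lemma 1(a) and induction, $|p_l|\le1/4$ at every index $l$ before an exit.

The disjoint sets $O_i^\pm$ are open in the cube. To see this, suppose that the first exit is at $k$. By Lemma 1(b), $q_l$ is interior to $I_{y_l}$ for $l<k-1$. A nearby parameter thus exits either at $k$, with the same sign, or at $k-1$. The second case requires $q_{k-1}=4y_{k-1}+\iota$ with $\iota=\pm1$, and the nearby exit is on the side $\iota$. Then $P(q_{k-1})=\iota(-1)^{y_{k-1}}$, and Lemma 1(b) shows that this is the sign of $q_k-4y_k$. The two exit signs agree.

The face $\theta_i=\pm1$ lies in $O_i^\pm$. Indeed, by (18) and Lemma 1(c), $q_k$ keeps its sign and grows by a factor of at least $30$ per block until it leaves $I_0$. This takes at most $C\log(Nd)$ blocks. It happens before time $5S/8$, while all prescribed symbols are zero.

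With complements taken in the cube, put

$$Z_i(\theta)=\operatorname{dist}\big(\theta,(O_i^+)^c\big)-\operatorname{dist}\big(\theta,(O_i^-)^c\big).$$

This function is positive on $O_i^+$ and negative on $O_i^-$. At a common zero of the $Z_i$, no trajectory has an exit. ∎

*Proof of property 1.* Take $\theta$ from Lemma 5, a readout $(i,k)$, and $y=y_{i,k}$. At nodes up to $s_{i,k}$, the trajectory on $F_i$ has $z/G<\zeta_1$, $\sigma(z/G)<s_{i,k}+\delta_0$ and $|q|\le CN^2$. By (13), $\nabla F_i=\nabla F^y_{i,k}$ at these points. The two trajectories thus agree up to $s_{i,k}$.

On $[s_{i,k},s^*]$ we have $B=B_0$, and the force on $\zeta$ is $-\Psi'(\zeta-\zeta_1)+O(N^{-27})$. This interval has length at most $1/2$. Lemma 4 and Grönwall's inequality give $|\zeta-\hat\zeta|\le CN^{-27}$, so $|z(s^*)-z^*|\le CN^{-3}$.

Since $\hat\zeta$ increases, $\sigma(\zeta)>s_{i,k}-\delta_0$ on this interval, and $E_{i,k}$ vanishes there. The force on $q$ is then at most $2N^{-3}$, which gives $|q(s^*)-4y|\le5/4$. At $s^*$, only $R$ contributes to the gradient of (14). Hence $\|\nabla F_{i,k}^y\|\le CN^{-4}\le N^{-3}/4$ at the node $t=\tau s^*\le H/8$. ∎

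### 4.3 Proof of Theorem 1: No coefficients solve both members of a pair

Fix $\Xi\in\mathcal A$ and a readout $(i,k)$, and consider times $t\le N$. Split the force as $-\nabla F^y_{i,k}=g+e$, where

$$g=\big(-\partial_qE_{i,k},\ -G\Psi'(z/G-\zeta_1)\big).$$

By (15) and (16), $\|e\|\le2N^{-3}$ along both trajectories. The vector $g$ lies in the convex cone

$$\mathcal C=\{(g_1,g_2):10|g_1|\le g_2\}.$$

Indeed, if $z/G\le\zeta_1$, then $g_2=G$ and $|g_1|\le C$. Otherwise $g_1=0$ and $g_2\ge0$. Moreover, $g=0$ when $z\ge z^*-G$.

System (2) is linear in the state and the force. We may therefore write $(q,z)=X^g+X^e$, the sum of the responses to $g$ and $e$. By (17), $\|X^e\|\le2/N$. Since $\beta,b\ge0$ and $0\le\alpha/t\le1$, the velocity generated by $g$ stays in $\mathcal C$ in both models. All increments of $X^g$ then lie in $\mathcal C$.

Let $t_1$ be the first node with $z\ge z^*-G/2$, if there is one. By (13), the trajectories for $y=0$ and $y=1$ agree up to $t_1$. From then on, both satisfy $z\ge z^*-G/2-4/N$, so $g=0$ on both. Thus $X^g$ is the same path for the two labels.

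Before $t_1$, we have $-\partial_zF_{i,k}^y\ge N^{-3}-CN^{-4}>N^{-3}/2$, so neither trajectory stops. From $t_1$ on,

$$\|\nabla F_{i,k}^y\|\ge N^{-3}\|\nabla\phi(q-4y,z-z^*)\|-CN^{-4}.$$

By (13), stopping at tolerance $N^{-3}/2$ requires $|X^g-(4y,z^*)|\le7/4+2/N\le1.8$.

If both trajectories stopped, $X^g$ would have an increment with $|\Delta q|\ge0.4$ and $|\Delta z|\le3.6$. Such a vector is not in $\mathcal C$. This proves property 2 and completes the proof of Theorem 1. ∎

### 4.4 Proof of Theorem 2

We return to the original variables.

**Lemma 6 (Sensitivity).** *Let $x,\tilde x$ be the trajectories of $\Xi,\tilde\Xi$ on $f\in\mathcal F_n$, and let $t\le H$. If $\Xi,\tilde\Xi\in\mathcal B$, then*

$$\|x(t)-\tilde x(t)\|\le H^Ce^{CA}\max|\beta-\tilde\beta|.\tag{21}$$

*If $\Xi,\tilde\Xi\in\mathcal A$, then*

$$\|x(t)-\tilde x(t)\|\le e^{CH}\Big(|\alpha-\tilde\alpha|+\max_{t'}\Big|\int_{t_0}^{t'}(\beta-\tilde\beta)\Big|+\max_{t'}\Big|\int_{t_0}^{t'}(b-\tilde b)\Big|\Big).\tag{22}$$

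*The maxima are over the nodes in $[t_0,H]$.*

*Proof.* For (21), consider

$$\dot\xi=\upsilon-\beta Q\xi+e,\qquad\dot\upsilon=-\frac{\alpha_0}t\upsilon-b_0Q\xi,\qquad0\preceq Q(t)\preceq I.$$

The term $-\beta Q\xi$ does not increase $\|\xi\|$. In the Euler model this follows from $\|I-\beta Q\|\le1$. Hence $Y_1=\|\xi\|+\|\upsilon\|/\sqrt{b_0}$ grows at rate at most $\sqrt{b_0}\,Y_1+\|e\|$.

Next put $u=\xi-\beta\upsilon/b_0$ and $Y_2=\|\xi\|+\|u\|$, so that $\|\upsilon\|\le\frac{4b_0}{3\beta_0}Y_2$. The matrix $Q$ cancels in

$$\dot u=\upsilon+\frac{\alpha_0}t(\xi-u)+e-\frac{\dot\beta}{b_0}\upsilon.$$

In the Euler model the same identity holds for $u(t+1)-u(t)$, with the last term replaced by $-(\beta(t+1)-\beta(t))\upsilon(t+1)/b_0$. Its norm is at most $\|\upsilon(t)\|+b_0\|\xi(t)\|$. In both models, $Y_2$ grows at rate at most $(5b_0/\beta_0+\alpha_0/t)Y_2+2\|e\|$.

Let $Y$ be $Y_1$ or $Y_2$, according to which term attains the minimum in (6). Grönwall's inequality gives

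$$\|\xi(t)\|\le H^{\alpha_0}e^{5A}\big(Y(t_0)+2H\max\|e\|\big).$$

Apply this, with $Q$ an averaged Hessian, to the difference between $(\tilde x,\tilde v)$ and the equilibrium $(x_\star,0)$. It yields $\|\nabla f(\tilde x)\|\le2H^{\alpha_0}e^{5A}$. Applying it again to $x-\tilde x$, with $e=(\tilde\beta-\beta)\nabla f(\tilde x)$, proves (21).

For (22), the vector field (2) is $C$-Lipschitz and vanishes at $(x_\star,0)$. So $\tilde v$ and $\nabla f(\tilde x)$ have supremum norm and total variation at most $e^{CH}$. Subtract the two integral equations and integrate $(\beta-\tilde\beta)\nabla f(\tilde x)$ and $(b-\tilde b)\nabla f(\tilde x)$ by parts. The inhomogeneous terms are bounded by the right side of (22), and Grönwall's inequality finishes the proof. ∎

*Proof of Theorem 2.* Choose a finite net $\mathcal N\subset\mathcal G$ of radius $\Delta=\varepsilon H^{-C}e^{-CA}$ for the distance in (21), or of radius $\Delta=\varepsilon e^{-CH}$ for the distance in (22). For each $\Xi\in\mathcal G$, some $\tilde\Xi\in\mathcal N$ then has gradients within $\varepsilon$ of those of $\Xi$ up to time $H$, for every $f$. Both losses are nondecreasing and equal one beyond $H$. Hence

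$$\ell(T_{2\varepsilon}(\tilde\Xi,f))\le\ell(T_\varepsilon(\Xi,f)).$$

Let the learner minimize the empirical loss at tolerance $2\varepsilon$ over $\mathcal N$. By Hoeffding's inequality and a union bound, its expected excess loss is at most $C\sqrt{\log(2|\mathcal N|)/m}$.

It remains to bound the nets. The family $\mathcal B_d$ lies in a space of dimension at most $d+3$. In the Euler model, $\mathcal B$ and $\mathcal A$ are described by at most $H$ and $2H+1$ numbers. In these cases the volume bound gives $\log|\mathcal N|\le(\text{dimension})\cdot\log(CH/\Delta)$.

In the ODE model, the functions $\beta$ in (21) and the primitives in (22) are $4$-Lipschitz with bounded initial values. Such functions on $[t_0,H]$ have a uniform $\Delta$-net with $\log|\mathcal N|\le CH/\Delta$ [7]. Substituting $\Delta$ gives the table. ∎

### 4.5 Proofs of Corollaries 1 and 2

We use the standard hypercube argument [16]. Draw $y$ uniformly from $\{0,1\}^D$. For $\rho\in(0,1]$, let $\mathbb P_y$ choose $j$ uniformly and return $f_j^{y_j}$ with probability $(1+\rho)/2$, and $f_j^{1-y_j}$ otherwise. We may reveal the index and label of each sample to the learner.

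Let $\hat y_j$ be the label for which $T_{2\varepsilon}(\hat\Xi,f_j^{\hat y_j})\le MH$, or zero if there is none. It is well defined by property 2.

*Proof of Corollary 1.* Take $\rho=1$. With at most $D/2$ samples, the test index $j$ is unseen with probability at least $1/2$. Given this event, $\hat y_j\ne y_j$ with probability $1/2$. So for some $y$, the learned stopping time exceeds $MH$ with probability at least $1/4$. Property 1 supplies the benchmark. ∎

*Proof of Corollary 2.* Take $M=1$. Theorem 1 applies in the stated ranges of $d$. Its functions extend to $\mathbb R^n$ by adding $\frac12\sum_{l>2}x_l^2$. By Corollary 1, $m\le D/2$ samples leave an excess of at least $1/4-1/8>1/10$ for either loss.

For the miss loss and $\eta\le1/10$, take $\rho=5\eta$. The benchmark has risk at most $(1-\rho)/2$. By property 2, the learner has risk at least

$$\frac{1-\rho}2+\frac\rho D\,\#\{j:\hat y_j\ne y_j\}.$$

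If $y$ and $y'$ differ in one coordinate, then

$$\mathrm{KL}(\mathbb P_y^m\,\|\,\mathbb P_{y'}^m)=\frac{m\rho}D\log\frac{1+\rho}{1-\rho}\le\frac{3m\rho^2}D.$$

For $m\le D/(6\rho^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. Each $\hat y_j$ is then wrong with probability at least $1/4$, and the excess risk is at least $\rho/4>\eta$. Thus $m(\mathcal B_d,\eta)\ge c\,dA/\eta^2$.

Sample complexity is monotone in the benchmark family, because the set of allowed outputs is always $\mathcal A$. The lower bounds for $\mathcal B$ follow by taking $d=\lfloor e^{cA}\rfloor$ in the ODE model and $d=H$ in the Euler model. By Proposition 1, the feasible set lies between $\mathcal A$ and a family $\mathcal B$ with $A=H/2$. All upper bounds follow from Theorem 2, since $\bar A\le CA$. ∎

## 5 Conclusion and future directions

We have determined the worst-case number of problems needed to learn the coefficients of ISHD at small tolerance. For spline families in the stated ranges, each parameter costs $\Theta(A)$ problems. Over the whole feasible set, the ODE stopping time requires exponentially many problems, while the Euler stopping time requires quadratically many. A distribution-free polynomial guarantee for the training problem of [17] therefore needs a further restriction, such as a smaller family of coefficients or the discrete stopping time.

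Several questions remain open. The exponent $66$ is not optimized, and the lower bound does not cover moderate tolerances such as $H^{-2}$. For the time loss, our bounds match only at constant accuracy. We also require $d\ge d_0$, so the case of a single constant coefficient is not settled. Finally, the hard functions are designed for the purpose, and structured families such as logistic regression may need far fewer samples.

## References

1. Attia, A., Koren, T.: Algorithmic instabilities of accelerated gradient descent. NeurIPS (2021). arXiv:2102.02167
2. Attouch, H., Chbani, Z., Fadili, J., Riahi, H.: First-order optimization algorithms via inertial systems with Hessian driven damping. Math. Program. **193**, 113–155 (2022)
3. Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A.: Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res. **20** (2019)
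4. Chen, X., Zhang, Y., Reisinger, C., Song, L.: Understanding deep architecture with reasoning layer. NeurIPS (2020)
5. Gupta, R., Roughgarden, T.: A PAC approach to application-specific algorithm selection. SIAM J. Comput. **46**, 992–1017 (2017)
6. Jiao, X., Liu, J., Chen, Z.: Learning complexity of gradient descent and conjugate gradient algorithms. arXiv:2412.13473 (2024)
7. Kolmogorov, A.N., Tikhomirov, V.M.: ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk **14**(2), 3–86 (1959)
8. Kulpa, W.: The Poincaré–Miranda theorem. Amer. Math. Monthly **104**, 545–550 (1997)
9. Le, T.Q., Nguyen, A.T., Nguyen, V.A.: Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406 (2026)
10. Sambharya, R., Stellato, B.: Data-driven performance guarantees for classical and learned optimizers. arXiv:2404.13831 (2024)
11. Sharma, D.: Gradient descent with provably tuned learning-rate schedules. arXiv:2512.05084 (2025)
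12. Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)
13. Shi, B., Du, S.S., Jordan, M.I., Su, W.J.: Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program. **195**, 79–148 (2022)
14. Smale, S.: Differentiable dynamical systems. Bull. Amer. Math. Soc. **73**, 747–817 (1967)
15. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. **17** (2016)
16. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
17. Xie, Z., Yin, W., Wen, Z.: ODE-based learning to optimize. arXiv:2406.02006 (2024)
18. Zgliczyński, P., Gidea, M.: Covering relations for multidimensional dynamical systems. J. Differential Equations **202**, 32–58 (2004)
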